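# A Short Proof of the Asymptotics of Bayesian Median Loss Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Yu and Clarke that the estimator minimizing the posterior median of the loss is strongly consistent, asymptotically normal and efficient. The setting is theirs: a regular IID parametric model with a strongly consistent MLE, a prior density positive and continuous at the true value, and a loss that is nondecreasing in the distance and satisfies their scaling conditions. The proof compares the posterior probabilities of balls of one common radius. It needs no tightness argument, no subsequences and no limit theorem for medians. The required normal approximations are proved as well, so the argument is self-contained.

*Key words:* Asymptotics, Bernstein–von Mises theorem, loss function, median, posterior
*2000 MSC:* 62F12, 62F15

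## 1. Introduction

A Bayes estimator summarizes the posterior distribution of the loss by its mean. That distribution is often skewed and may have no mean, so Yu and Clarke [12] studied the use of its median, the *medloss*. Given data $X^n=(X_1,\dots,X_n)$, a loss $\mathcal L$ and a decision space $\mathcal D\subset\mathbb R^p$, a *posterior medloss estimator* is a measurable choice of

$$
\delta_n\in\arg\min_{a\in\mathcal D}\ \operatorname*{med}_{\Theta\mid X^n}\mathcal L(\Theta,a). \tag{1}
$$

Their main result, Theorem 1 of [12], says that in regular models, and under conditions on the loss recalled below, $\delta_n$ is strongly consistent and has the same normal limit as the maximum likelihood estimator (MLE) $\hat\theta_n$. Our purpose is to give a simpler proof.

The proof in [12] follows the pattern used by Borwanker et al. [2] for expected loss. It first bounds $\sqrt n(\hat\theta_n-\delta_n)$, using Tomkins' dominated convergence theorem for medians [9], and then identifies the limit points of this sequence. The asymptotic normality of the MLE and of the posterior is quoted from Schervish [7].

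An example suggests a more direct route. Suppose the data are $N(\theta,1)$ and the prior is normal, so that the posterior is normal with some mean $\mu_n$. Under absolute error loss, the medloss of $a$ is the radius of the interval centered at $a$ with posterior probability $1/2$. Moving an interval away from $\mu_n$ lowers its probability, so $\delta_n=\mu_n$. Under the loss $(|\theta-a|-1)_+$, however, every $a$ within $1/2$ of $\mu_n$ eventually has medloss zero, and a minimizer need not be consistent. This suggests that two things are needed: displaced balls must lose probability, and the loss must not be flat at the relevant scale. Our proof checks each of them once.

Several ingredients are borrowed. The center of a ball of large posterior probability is a known device for turning posterior contraction into a rate for a point estimator; see Ghosal et al. [3] and Ghosal and van der Vaart [4]. The loss of probability under displacement is Anderson's inequality [1], which plays a similar role for expected loss in van der Vaart [10, Chapter 10]. Our treatment of the posterior near the true value is the classical one, as in Lehmann [5]. For its tail we take the square root of an integrated likelihood ratio, as in Walker [11], to obtain an exponential bound of the kind due to Schwartz [8]. What we add is the comparison in the proof of Theorem 1, and an arrangement of these ideas that yields almost sure conclusions from the hypotheses of [12].

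Section 2 contains the theorem and its complete proof. Section 3 covers two other readings of the conditions on the loss. Section 4 compares the proof with the original.

## 2. Main results

We first bound the tail of the posterior, then derive the normal approximations, and then record a fact about normal probabilities of balls. The theorem follows from these three lemmas.

Let $X_1,X_2,\dots$ be IID with density $f(\cdot|\theta_0)$, where $\theta_0$ is interior to the parameter space $\Omega\subset\mathbb R^p$. Write $P_0$ and $E_0$ for their law and expectation, $L_n(\theta)=\sum_{i\le n}\log f(X_i|\theta)$, and $\|\cdot\|$ for the Euclidean norm. We use the following assumptions from [12], and only at $\theta_0$.

**(A1)** The density has continuous second partial derivatives in $\theta$, differentiation under the integral sign is permitted, and the Fisher information $\mathcal I$ at $\theta_0$ is finite and nonsingular. Thus the score at $\theta_0$ has mean $0$ and covariance $\mathcal I=-E_0\nabla^2\log f(X_1|\theta_0)$.

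**(A2)** There are functions $M_r$ with $E_0M_r(X_1)\to0$ as $r\to0$ such that, for all $j,k$,
$$
\sup_{\|\theta-\theta_0\|\le r}\big|\partial_j\partial_k\log f(x|\theta)-\partial_j\partial_k\log f(x|\theta_0)\big|\le M_r(x).
$$

**(A3)** For each $r>0$ there is $\gamma>0$ such that
$$
P_0\Big\{\sup_{\|\theta-\theta_0\|>r}\big(L_n(\theta)-L_n(\theta_0)\big)\le-\gamma n\Big\}\to1 .
$$

**(A4)** The prior has a Lebesgue density $\pi$ that is continuous and positive at $\theta_0$.

**(A5)** The MLE satisfies $\hat\theta_n\to\theta_0$ a.s. $P_0$.

As in [12], we take it for granted that the minimizer (1) exists and that $\hat\theta_n$ is an available action for large $n$. The latter holds whenever $\mathcal D$ contains a neighborhood of $\theta_0$.

Although (A3) is a statement in probability, it gives almost sure control of the tail.

**Lemma 1.** *Assume (A3), fix $r>0$, and let*
$$
R_n=\int_{\|\theta-\theta_0\|>r}e^{L_n(\theta)-L_n(\theta_0)}\,\pi(\theta)\,d\theta .
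$$
*Then $n^{p/2}R_n\to0$ a.s. $P_0$.*

*Proof.* Likelihood ratios have mean at most one. By Tonelli's theorem, $E_0R_n\le1$ and $E_0(R_{n+m}|X^n)\le R_n$.

Choose $m$ so that $e^{-\gamma m}\le1/16$ and the event in (A3), for sample size $m$, has probability at least $15/16$. Let $A$ be that event for the block $X_{n+1},\dots,X_{n+m}$. It is independent of $X^n$, and on it $R_{n+m}\le R_n/16$. Applying the Cauchy–Schwarz inequality on $A^c$ gives

$$
E_0\big(\sqrt{R_{n+m}}\,\big|\,X^n\big)\le\tfrac14\sqrt{R_n}+\sqrt{P_0(A^c)\,R_n}\le\tfrac12\sqrt{R_n}. \tag{2}
$$

Hence $E_0\sqrt{R_n}\le2^{-\lfloor n/m\rfloor}$. The series $\sum_n n^{p/4}\sqrt{R_n}$ therefore has finite mean, and its terms tend to zero a.s. □

Now put $T=\sqrt n(\Theta-\hat\theta_n)$, write $\Pi_n$ for posterior probability, and let $Z\sim N(0,\mathcal I^{-1})$.

**Lemma 2.** *Under (A1)–(A5), $\sqrt n(\hat\theta_n-\theta_0)$ converges in distribution to $Z$, and*

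$$
\sup_{B\ \mathrm{Borel}}\big|\Pi_n(T\in B)-P(Z\in B)\big|\to0\quad\text{a.s. }P_0. \tag{3}
$$

*Proof.* Let $J_n(\theta)=-\nabla^2L_n(\theta)/n$. By (A1), (A2) and the strong law, a.s., for all $r$ in a sequence decreasing to zero,
$$
\limsup_n\sup_{\|\theta-\theta_0\|\le r}\|J_n(\theta)-\mathcal I\|_{\mathrm{op}}\le p\,E_0M_r(X_1).
$$
So $J_n(\theta_n)\to\mathcal I$ whenever $\theta_n\to\theta_0$. We can also fix $\lambda>0$ and a closed ball $U\subset\Omega$ centered at $\theta_0$, both nonrandom, such that $\pi$ is bounded on $U$ and, a.s. for large $n$, $t^TJ_n(\theta)t\ge\lambda\|t\|^2$ for all $\theta\in U$ and all $t$.

For large $n$ the MLE is interior to $U$, so $\nabla L_n(\hat\theta_n)=0$. Consequently
$$
n^{-1/2}\nabla L_n(\theta_0)=\bar J_n\sqrt n(\hat\theta_n-\theta_0),
$$
where $\bar J_n\to\mathcal I$ is the average of $J_n$ over the segment from $\theta_0$ to $\hat\theta_n$. The central limit theorem and Slutsky's theorem give the first claim.

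The posterior density of $T$ is proportional to
$$
u_n(t)=\pi(\theta)\,e^{L_n(\theta)-L_n(\hat\theta_n)},\qquad\theta=\hat\theta_n+t/\sqrt n,
$$
taken as zero when $\theta\notin\Omega$. For $\theta\in U$, Taylor's theorem shows that the exponent is $-t^TJ_n(\theta^*)t/2$ for some $\theta^*$ between $\hat\theta_n$ and $\theta$. Thus $u_n(t)1\{\theta\in U\}$ tends pointwise to $\pi(\theta_0)e^{-t^T\mathcal It/2}$ and is at most $(\sup_U\pi)e^{-\lambda\|t\|^2/2}$. By dominated convergence, it converges in $L^1$.

Since $L_n(\hat\theta_n)\ge L_n(\theta_0)$, the integral of $u_n(t)1\{\theta\notin U\}$ is at most $n^{p/2}R_n$, which tends to zero by Lemma 1. So $u_n$ converges in $L^1$ to a positive multiple of the density of $Z$. Normalizing gives (3). □

To state the last lemma, define the continuous function
$$
G(w,s)=P(\|Z+w\|\le s),\qquad w\in\mathbb R^p,\ s>0.
$$
It is strictly increasing in $s$. Let $\rho$ be the radius with $G(0,\rho)=1/2$.

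**Lemma 3.** *For every $\epsilon>0$ there is $s>\rho$ such that*

$$
\sup_{\|w\|\ge\epsilon}G(w,s)<\tfrac12<G(0,s). \tag{4}
$$

*Proof.* Rotate the axes so that the coordinates $Z_j$ are independent, with centered normal densities $\varphi_j$. Given the other coordinates, the event $\|Z+w\|\le s$ is empty or has the form $|Z_j+w_j|\le u$. Here $u$ does not depend on $w_j$, and $u>0$ with positive probability. The probability $P(|Z_j+w_j|\le u)$ is even in $w_j$, with derivative $\varphi_j(u+w_j)-\varphi_j(u-w_j)<0$ for $u,w_j>0$. So $G(w,s)$ is a strictly decreasing function of each $|w_j|$.

If $\|w\|\ge\epsilon$, then some $|w_j|\ge\epsilon/\sqrt p$. With $e_j$ the coordinate vectors, it follows that
$$
G(w,s)\le h(s):=\max_jG(\epsilon e_j/\sqrt p,\,s).
$$
The function $h$ is continuous and $h(\rho)<1/2$, so any $s$ slightly larger than $\rho$ satisfies (4). □

We can now state the theorem, keeping the labels of [12] for the conditions. Medians of functions of $T$ are posterior medians. One may use the lower median, the upper median or their midpoint throughout.

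**Theorem 1.** *Assume (A1)–(A5), and let $\delta_n$ be a posterior medloss estimator for a loss satisfying*

*(i) $\mathcal L(\theta,a)=l(\theta-a)\ge0$;*

*(ii) $l(t_1)\ge l(t_2)$ whenever $\|t_1\|\ge\|t_2\|$.*

*Assume also that there are numbers $a_n\ge0$ and a continuous $K:\mathbb R^p\to\mathbb R$ such that*

*(iii) for each fixed $c\in\mathbb R^p$, $\ \operatorname{med}\big[a_nl\big((T+c)/\sqrt n\big)\big]-\operatorname{med}K(T+c)\to0$ a.s. $P_0$;*

*(v) $\operatorname{med}K(Z+c)>\operatorname{med}K(Z)$ for all $c\ne0$.*

*Then $\sqrt n(\delta_n-\hat\theta_n)\to0$ a.s. $P_0$. In particular,*

$$
\delta_n\to\theta_0\ \text{ a.s. }P_0\qquad\text{and}\qquad\sqrt n(\theta_0-\delta_n)\xrightarrow{\ \mathcal L\ }N(0,\mathcal I^{-1}). \tag{5}
$$

**Remark 1.** This contains Theorem 1 of [12]. There, (iii) is required for all sequences $c_n$, whereas we need only constant ones. Their condition (iv), a continuity condition on the law of $K(Z)$, is not needed.

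**Remark 2.** The prior may be improper, provided the posterior is a.s. eventually proper. Propriety was used only in Lemma 1, and one can iterate (2) conditionally on $X^N$ on each event $\{R_N<\infty\}$.

*Proof of Theorem 1.* By (ii), $l(t)=g(\|t\|)$ with $g$ nondecreasing. The medloss of the action $\hat\theta_n-w/\sqrt n$ is
$$
Q_n(w)=\operatorname{med}\,g\big(\|T+w\|/\sqrt n\big).
$$
We shall use only this property of medians: if $Y\le y$ with probability greater than $1/2$, then $\operatorname{med}Y\le y$, and likewise with both inequalities reversed.

Fix $\epsilon>0$ and take $s$ from Lemma 3. By continuity there is a nonrandom $c\ne0$ with $G(c,s)>1/2$. We show that the action indexed by $c$ is at least as good as every distant action, and strictly worse than the MLE. Statements about large $n$ hold a.s. $P_0$.

1. *Distant actions are no better than $c$.* By (3) and (4), for large $n$,
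$$
\Pi_n(\|T+c\|\le s)>\tfrac12\qquad\text{and}\qquad\inf_{\|w\|\ge\epsilon}\Pi_n(\|T+w\|>s)>\tfrac12 .
$$
Since $g$ is nondecreasing,
$$
Q_n(c)\le g(s/\sqrt n)\le Q_n(w)\qquad\text{for all }\|w\|\ge\epsilon. \tag{6}
$$

2. *The MLE is strictly better than $c$.* By (v), choose $y$ and $y'$ with
$$
\kappa:=\operatorname{med}K(Z)<y<y'<\operatorname{med}K(Z+c)=:\kappa'.
$$
The continuous function $K$ takes values $\le\kappa$ and values $\ge\kappa'$. So the open sets $\{\kappa<K<y\}$ and $\{y'<K<\kappa'\}$ are nonempty, and they have positive probability under the laws of $Z$ and $Z+c$. Hence
$$
P\big(K(Z)\le y\big)>\tfrac12\qquad\text{and}\qquad P\big(K(Z+c)\ge y'\big)>\tfrac12 .
$$
By (3), for large $n$ we have $\operatorname{med}K(T)\le y$ and $\operatorname{med}K(T+c)\ge y'$. Condition (iii) now gives $a_n\big(Q_n(c)-Q_n(0)\big)\ge y'-y-o(1)$. Thus, for large $n$,
$$
Q_n(0)<Q_n(c). \tag{7}
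$$

3. *Conclusion.* Let $W_n=\sqrt n(\hat\theta_n-\delta_n)$. By (1), $Q_n(W_n)\le Q_n(0)$, so (6) and (7) force $\|W_n\|<\epsilon$ for large $n$. Taking $\epsilon=1,\frac12,\frac13,\dots$ shows that $W_n\to0$ a.s. Then (5) follows from (A5), Lemma 2 and Slutsky's theorem. □

Conditions (iii) and (v) served only to produce a strict inequality. For the usual losses they can be dropped.

**Corollary 1.** *Assume (A1)–(A5), and let $\mathcal L(\theta,a)=g(\|\theta-a\|)$ with $g$ nonnegative and strictly increasing. Then the conclusions of Theorem 1 hold.*

*Proof.* Given $\epsilon$, take $s$ from Lemma 3 and $s'\in(\rho,s)$. Since $G(0,s')>1/2$, the argument of Step 1 gives, for large $n$ and all $\|w\|\ge\epsilon$,
$$
Q_n(0)\le g(s'/\sqrt n)<g(s/\sqrt n)\le Q_n(w). \tag{8}
$$
Conclude as in Step 3. □

## 3. Asymptotics under two related conditions

Yu and Clarke [12] do not specify the mode of convergence in (iii) or the norm in (ii). We have taken almost sure convergence, which is how their proof uses (iii), and the Euclidean norm. This section shows that neither choice matters. It is not needed for Section 2.

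**Theorem 2.** *Theorem 1, including its almost sure conclusions, remains true if (iii) holds only in $P_0$-probability.*

*Proof.* It suffices to prove the middle inequality of (8), which is nonrandom, for large $n$. Choose $0<u<\rho<v$ with $v/u<s/s'$, and $c\neq0$ with $G(c,v)>1/2$. The arguments of Steps 1 and 2 show that, with probability tending to one as $k\to\infty$,
$$
g(u/\sqrt k)\le Q_k(0)<Q_k(c)\le g(v/\sqrt k).
$$
The outer terms are nonrandom, so $g(u/\sqrt k)<g(v/\sqrt k)$ for all large $k$. Take $k=\lceil nv^2/s^2\rceil$. Then $v/\sqrt k\le s/\sqrt n$ and $u\sqrt{n/k}\to us/v>s'$. Hence, for large $n$,
$$
g(s'/\sqrt n)\le g(u/\sqrt k)<g(v/\sqrt k)\le g(s/\sqrt n). \qquad\square
$$

For other norms we use Anderson's inequality [1] in the following form. If $C$ is convex and symmetric about the origin and $Z$ is a nondegenerate centered normal vector, then $P(Z+\tau w\in C)$ is nonincreasing in $\tau\ge0$ for every $w$.

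**Theorem 3.** *Theorems 1 and 2 and Corollary 1 remain true when the loss is defined by any norm on $\mathbb R^p$.*

*Proof.* Only Lemma 3 needs a new proof. For $w\ne0$, the function $\tau\mapsto G(\tau w,s)$ is nonincreasing on $[0,\infty)$ by Anderson's inequality. It is positive and tends to zero. It is also real analytic, being the integral of a shifted normal density over a bounded set. So it is strictly decreasing. Therefore
$$
\sup_{\|w\|\ge\epsilon}G(w,s)=\max_{\|w\|=\epsilon}G(w,s).
$$
The right side is continuous in $s$ and is less than $1/2$ at $s=\rho$, which gives (4). □

## 4. A comparison of the two proofs

Both proofs show that $W_n\to0$ and then apply Slutsky's theorem. The proof in [12], the only earlier one we know, does so by computing limits of the rescaled medloss. It needs the equivalence of convergence in distribution and in quantile, a truncation argument with Tomkins' theorem to bound $W_n$, and a subsequence argument that applies (iii) to data-dependent shifts.

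Here these are replaced by the chain
$$
Q_n(0)<Q_n(c)\le g(s/\sqrt n)\le Q_n(w),\qquad\|w\|\ge\epsilon .
$$
Total variation controls all balls at once, so moderate and very large $w$ are excluded together. The scaling condition is used only at the two fixed points $0$ and $c$. Apart from elementary measure theory and calculus, Section 2 uses only the strong law, the central limit theorem and Slutsky's theorem.

The argument also settles two points that the original proof passes over. First, the boundedness step in [12] considers the alternatives $W_n>M$ and $W_n<-M$, which do not exhaust the ways a vector can be large when $p>1$. Inequality (6) covers every direction.

Second, [12] argues along sample paths, but the normal approximation it quotes holds in probability. Almost sure versions are known under almost sure hypotheses on the likelihood; see, for example, Miller [6]. Lemma 1 shows that the weaker hypothesis (A3) is enough here, so strong consistency of $\delta_n$ holds under the assumptions originally stated.
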